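# Tight Conditional Time Bounds for $O(k)$-Approximate $k$-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

Aydin, Lin, Woodruff and Zhong recently gave an $O(k)$-approximation for $k$-anonymity by suppression that runs in time $\widetilde O(nd+n(n/k)^{\gamma})$ on $n$ records with $d$ attributes, for any constant $\gamma>0$. We study how far this running time can be reduced. For every constant $C\ge2$, we prove that a $Ck$-approximation needs time $n^{1+\Omega_C(1/\log k)}/\mathrm{poly}(k,\log n)$, even on binary tables. The bound assumes that the light bulb problem with $m$ bulbs and possibly subconstant noise $\eta$ needs time $m^{1+\Omega(\eta)}$. Under the analogous conjecture for random partial match, the exponent is $1+\Omega(1/(C\log k))$. We match this with an unconditional $O(Ck)$-approximation in time $\widetilde O(nd+(n/k)^{1+O(1/(C\log k))})$. Hence, under the light bulb conjecture, an $O(k)$-approximation in $\widetilde O(nd)$ time exists exactly when $\log k=\Omega(\sqrt{\log n})$.

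## 1 Introduction

A table is $k$-anonymous if every record in it coincides with at least $k-1$ others [Swe02]. One can reach this state by replacing entries with the symbol $\star$, and the goal is to replace as few entries as possible. Since the tables are often very large, running time matters as much as the number of entries lost.

The problem is NP-hard [MW04]. An $O(k)$-approximation can be computed from all pairwise distances [AFK+05], and an $O(\log k)$-approximation in time $n^{O(k)}$ [PS07]. Aydin, Lin, Woodruff and Zhong [ALWZ25] removed the quadratic cost of the former by locality-sensitive hashing. For constant $C$, their analysis gives ratio $O(Ck)$ in time $\widetilde O(nd+n(n/k)^{C^{-1/3}+o(1)})$. Their first question asked for linear time, but for each fixed $C$ this bound retains a polynomial overhead.

> *Question 1: Can $k$-anonymity be approximated within $O(k)$ in $\widetilde O(nd)$ time?*

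The overhead comes from near neighbor search, and it is not clear that such a search is necessary. A ratio of $Ck$ is generous: overlooking a neighbor that is a constant factor closer than the other records need not violate it.

> *Question 2: What is the best running time of a $Ck$-approximation, as a function of $C$ and $k$?*

### 1.1 Our Contributions

Our main result is a lower bound by reduction from two classical search problems. In the *light bulb problem*, one pair among $O(m)$ random sequences agrees except for errors at rate $\eta$. In *random partial match*, the errors are replaced by wildcards. For small $\eta$, the best algorithms we know of find the pair in time $m^{1+\Theta(\eta)}$. Conjectures 3.2 and 3.3 say that this is optimal, including when $\eta=o(1)$.

**Theorem 1.1.** *Assume Conjecture 3.2 (light bulb). There are constants $c,B>0$ such that the following holds for all integers $C\ge2$ and $2\le k\le n$. Any randomized algorithm that returns a $Ck$-approximation with probability $2/3$, on binary tables with at most $n$ records and at most $(Ck)^B\log n$ attributes, takes time*
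$$\Omega\!\left(\frac{n^{1+\rho}}{(Ck\log n)^B}\right),\qquad \rho=\frac{c}{(C\log C)^2\log k}.$$
*Under Conjecture 3.3 (partial match), the same holds with $\rho=c/(C\log k)$.*

The exponent decays as $k$ grows, and the bound loses a power of $k$. Both effects are necessary.

**Theorem 1.2.** *For every integer $C\ge2$ and every alphabet, there is an algorithm that outputs an $O(Ck)$-approximation with high probability in time*
$$\widetilde O\!\left(nd+(n/k)^{1+O(1/(C\log k))}\right).$$
*All hidden constants are absolute.*

For $C\le\log n$, a weighted geometric mean of Theorem 1.1 and the trivial bound $\Omega(n)$ gives $\widetilde\Omega((n/k)^{1+\rho/B})$. So under the partial match conjecture, the optimal exponent is $1+\Theta(1/(C\log k))$ once $C$ exceeds an absolute constant. Under the light bulb conjecture, the dependence on $k$ is tight and the dependence on $C$ has a roughly quadratic gap. The answer to Question 1 is then a threshold.

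**Corollary 1.3.** *Let $k=k(n)\ge2$, and consider tables with at most $n$ records.*

1. *If $\log k=\Omega(\sqrt{\log n})$, there is an $O(k)$-approximation in $\widetilde O(nd)$ time. Under Conjecture 3.2, there is none otherwise.*
2. *Under Conjecture 3.3, if $\log k=o(\sqrt{\log n})$, the best ratio achievable in $\widetilde O(nd)$ time is $\Theta\big(\frac{k\log n}{\log k\cdot\log(k\log n)}\big)$.*

The massively parallel (MPC) algorithm of [ALWZ25] has ratio $O(k/\gamma)$ with total space about $n^{1+\gamma}$. For fixed $k$, this dependence on $\gamma$ is conditionally optimal.

**Corollary 1.4.** *Assume Conjecture 3.3 and fix $k,C\ge2$. Suppose that for every $\delta>0$ an MPC algorithm gives a $Ck$-approximation with local space $(nd)^\delta$, total space $n^{1+\gamma+o(1)}d$ and $n^{o(1)}$ rounds. If its local time is bounded by a polynomial in the local space, of degree independent of $\delta$, then $\gamma=\Omega(1/(C\log k))$.*

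### 1.2 Related Work

Approximating $k$-anonymity within some fixed constant is NP-hard [BDVD11]. Building on [CDM17], the work [ALWZ25] gives conditional hardness for a single-point variant at ratios polynomially below $k$. We know of no earlier superlinear lower bound for ratio $Ck$ with large $C$. We do not address whether ratio $o(k)$ is possible in polynomial time.

The light bulb problem is due to L. Valiant [Val88]. Hashing algorithms for it appear in [PRR95, Dub10], and algebraic algorithms are faster when the correlation is weak [Val15, AZ23]. Lower bounds for hashing on this distribution appear in [Dub10, ALRW17]. The study of partial match goes back to [Riv76]. The worst-case near neighbor hardness of [Rub18] concerns factors close to $1$, and does not give the gaps needed here.

Our reduction uses a standard cryptographic device: hiding a challenge among samples that the reduction generates itself. Our algorithm uses bit sampling [IM98], min-wise hashing [Bro97], and the cover-to-partition step of [MW04]. Its coarse clustering adapts [EMMZ22, ALWZ25]. The plan of removing structured subsets and hashing what remains comes from data-dependent hashing [AR15].

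## 2 Preliminaries

**Notation.** Logarithms are base $2$, and $\widetilde O$ hides powers of $\log(nd)$. We work on a randomized word RAM. For a set $G$ of records, $\mathrm{cost}(G)$ is the number of attributes that are not constant on $G$. The Hamming distance is $\mathrm{dist}(p,q)=\mathrm{cost}(\{p,q\})$. Cost is monotone, and
$$\mathrm{cost}(G\cup G')\le \mathrm{cost}(G)+\mathrm{cost}(G')\quad\text{whenever }G\cap G'\ne\emptyset.\tag{1}$$

**Definition 2.1 ($k$-anonymity by suppression).** Partition the records into groups of size at least $k$ so as to minimize the *value* $\sum_G|G|\,\mathrm{cost}(G)$. The minimum is denoted $\mathrm{OPT}$.

Splitting a group never increases the value, so group sizes can always be taken in $[k,2k-1]$.

## 3 Lower Bound for $k$-Anonymity

**Definition 3.1 (planted pair problems).** Let $0<\eta\le1/4$. There are $m$ *sources* $x_1,\dots,x_m$ and $m$ *targets* $y_1,\dots,y_m$. Each is an unending sequence whose symbols can be read at unit cost. The targets consist of independent uniform bits. For a hidden uniform pair $(i^*,j^*)$, the source $x_{i^*}$ is a noisy copy of $y_{j^*}$. Every other source is a noisy copy of its own independent uniform sequence.

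In $\mathrm{LB}(m,\eta)$, the noise flips each bit independently with probability $\eta$. In $\mathrm{PM}(m,\eta)$, it replaces each bit by "?" independently with probability $\eta$. The task is to output $(i^*,j^*)$ with probability $2/3$.

This is the two-colored form of the light bulb problem. The usual form reduces to it by splitting the bulbs at random. We allow an algorithm $O(\log m)$ bits of advice, which we use only to pass numerical parameters.

**Conjecture 3.2.** *There is $c_0\in(0,1]$ such that every randomized algorithm takes time $\Omega(m^{1+c_0\eta})$ whenever it solves $\mathrm{LB}(m,\eta)$. The implied constant depends only on the algorithm.*

**Conjecture 3.3.** *The same holds for $\mathrm{PM}(m,\eta)$.*

These formulations are ours. Both hold for non-adaptive hashing, by the usual hypercontractive argument. Suppose a bucket accepts a source with probability $a$ and a target with probability $\beta$. Its cost is $W=ma+m\beta+m^2a\beta$. Two independent draws of a target given its source have correlation at most $1-\eta$, so both are accepted with probability at most $\beta^{2/(2-\eta)}$ [O'D14, §9.5].

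By Cauchy–Schwarz, the bucket catches the planted pair with probability at most $a^{1/2}\beta^{1/(2-\eta)}\le Wm^{-1-\eta/8}$. For the last inequality, use $W\ge m\sqrt{a\beta}$ if $\beta\le m^{-1/2}$, and $W\ge m^{3/2}\beta\sqrt a$ otherwise.

### 3.1 Reduction from a Planted Pair

We must turn one close pair into a gap of order $k$. We generate many noisy copies of each source, so that any good anonymization has to bring copies of the same source together. The planted target is distributed like one more copy, and is therefore likely to be grouped with one.

The difficulty is that independent copies err in different places, so a group of $k$ copies may be $k$ times as costly as a pair. We need an encoding that confines almost all variation to a few attributes determined by the source.

**Definition 3.4.** Let $(x,y)$ be $w$ consecutive symbols of the planted pair. A *$(w,\mu,\varepsilon,\xi)$-gadget* is a pair of functions $f(y)\in\{0,1\}$ and $g(x)\in\{0,1,\star\}$, computable in time $O(w)$, such that
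$$\Pr[f(y)=1]=\mu,\qquad \Pr[g(x)=\star]\le\varepsilon\mu,\qquad \Pr[g(x)=1-f(y)]\le\xi\mu.$$

**Lemma 3.5.** *Let $K$ be a sufficiently large absolute constant. Suppose there is a gadget with $0<\mu\le(8k)^{-2}$ and $\varepsilon,\xi\le1/(K^2C)$. Put*
$$d=\Big\lceil\frac{K\log n}{\mu\log k}\Big\rceil,\qquad r=\mu d,\qquad \Lambda=K^2Ckd,\qquad m=\lfloor n/\Lambda\rfloor,$$
*and assume $\Lambda\le n^{1/4}$. Suppose $\mathcal A$ gives a $Ck$-approximation with probability $2/3$ in time $T$, on binary tables with at most $n$ records and $d$ attributes. Then the planted pair problem with $m$ sources can be solved in time $O\big((T+ndw\log n)\,e^{4\xi r}\big)$.*

*Proof.* We have $K\le r\le2K\log n/\log k$. Define
$$\zeta=\Pr[g(x)=1-f(y)],\qquad \pi=(1-\zeta)^d,\qquad N=\lceil n/(4\pi)\rceil,\qquad M=N\pi.$$
The assumptions give $\pi\ge e^{-2\xi r}\ge n^{-1/4}$ and $n/4\le M\le n/4+1$. They also give $n\ge K^8$, $m\ge n^{3/4}/2>k$, and $mkd\le4M/(K^2C)$.

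We run $\lceil12/\pi\rceil$ rounds. Each round uses $dw$ fresh positions, divided into $d$ blocks. For a string $y$ with blocks $y^1,\dots,y^d$, let $F(y)=(f(y^1),\dots,f(y^d))$.

1. Perform $N-1$ *trials*. A trial chooses $i\in[m]$ uniformly and draws $y$ from the law of the planted target given that the planted source equals $x_i$. The trial's record is $F(y)$. The trial is *clean* if no block $h$ has $g(x_i^h)=1-f(y^h)$.
2. Form a table from the records of the clean trials and $F(y_1),\dots,F(y_m)$, in random order.
3. Run $\mathcal A$, and split its groups by row position into groups of size in $[k,2k-1]$. Abandon the round if the table has more than $n$ rows or the output is infeasible.
4. Whenever a target $y_j$ shares a group with a trial of source $i$, test $(i,j)$ on $O(\log n)$ fresh positions. Output the pair if it passes.

The planted pair agrees at a position with probability at least $3/4$, and any other pair with probability at most $1/2$. So all tests are correct with high probability. The running time is as claimed.

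To analyze a round, regard $(i^*,y_{j^*})$ as trial number $N$. Given the sources, the $N$ trials are independent and identically distributed. Define the *ideal table* to consist of the clean ones among these $N$ trials and the $m-1$ other targets. It equals the real table whenever trial $N$ is clean.

Call a record *regular* if it has between $r/2$ and $2r$ ones. The *origin* of a trial is its source, and each of the other targets is its own origin. We claim that each of the following holds for the ideal table with probability at least $0.99$.

**(i) There are between $0.9M$ and $2M$ clean trials.** The mean is $M$. Trials with different sources are independent, so the indicators of two trials have covariance at most $\pi/m$. The variance divided by $M^2$ is therefore at most $1/M+1/(m\pi)=O(n^{-1/2})$, and Chebyshev's inequality applies. In particular, the table has at most $n$ rows.

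**(ii) At most $M/10$ clean trials are irregular.** Being clean is an intersection of independent events, one per block. Conditioned on it, the entries of a trial remain independent, with mean in $[\mu-\zeta,\mu/(1-\zeta)]\subseteq[0.9\mu,1.1\mu]$. By Chebyshev's inequality, a clean trial is irregular with probability at most $7/K$. Now apply Markov's inequality.

**(iii) $\mathrm{OPT}\le204rM/(K^2C)$.** Let $\sigma_i$ be the number of blocks with $g(x_i^h)=\star$. The clean trials of source $i$ agree outside these blocks. The sum of $\sigma_i$ over all clean trials has expectation at most $Md\varepsilon\mu/(1-\zeta)\le2\varepsilon rM$. It is thus at most $200\varepsilon rM$ with probability $0.99$.

Make one group for each source that has at least $k$ clean trials. The remaining rows number between $m-1\ge k$ and $mk$, and they form one more group. This partition has value at most $200\varepsilon rM+mkd$, which gives the claim.

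**(iv) For $2\le j\le2k$, any $j$ regular records with distinct origins have cost at least $(j-1)r/4$.** Condition on the source indices of all trials, clean or not. Records with distinct origins are then independent, with independent $\mathrm{Bernoulli}(\mu)$ entries. Reveal $j$ such records in turn, stopping at the first irregular one.

Call a one *old* if an earlier record has a one in the same column. In records $2,\dots,j$, the ones that are not old lie in distinct nonconstant columns. A violation therefore needs at least $(j-1)r/4$ old ones. Each record has at most $4kr$ columns in which it can have an old one, so the number of old ones is dominated by a binomial variable of mean at most $4kr(j-1)\mu$. By the Chernoff bound, a violation has probability at most
$$(16ek\mu)^{(j-1)r/4}\le k^{-(j-1)r/4}\le n^{-K(j-1)/4}.$$
There are at most $(N+m)^j\le n^{4(j-1)}$ tuples, so a union bound proves the claim.

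With probability at least $1/2$, all four events hold and $\mathcal A$ succeeds on the ideal table. Since every group has at least $k$ rows, we then have
$$\sum_G\mathrm{cost}(G)\le C\cdot\mathrm{OPT}\le204rM/K^2.$$

Call a clean trial *matched* if its group contains another trial of the same source. Let $j(G)$ be the number of origins among the regular records of a group $G$. There are two cases in which $G$ can have an unmatched regular trial.

- If $j(G)\ge2$, then by (iv) the group has at most $j(G)\le8\,\mathrm{cost}(G)/r$ of them.
- If $j(G)=1$, such a trial is the only regular record in $G$, so $G$ contains an irregular row. There are at most $M/10+m$ irregular rows.

Adding the irregular trials themselves, at most $1632M/K^2+M/5+m\le0.3M$ clean trials are unmatched. Hence at least $M/2$ are matched.

The expected number of clean matched trials is thus at least $M/4$. The ideal experiment is symmetric in the $N$ trials, so trial $N$ is clean and matched with probability at least $M/(4N)=\pi/4$. In that event the real round tests $(i^*,j^*)$.

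By symmetry, the same bound holds given any value of $(i^*,j^*)$, and the rounds are independent given this value. All rounds fail with probability at most $e^{-3}$. □

### 3.2 Constructing the Gadgets

**Lemma 3.6.** *Let $w=\lceil2\log(8k)\rceil$ and $\eta\le1/w$. Partial match has a $(w,2^{-w},3\eta w,0)$-gadget.*

*Proof.* Let $f$ be the AND function. Let $g(x)$ be $0$ if $x$ contains a zero, $1$ if $x$ is all ones, and $\star$ otherwise. Then $g$ never contradicts $f$, and
$$\Pr[g=\star]=2^{-w}\big((1+\eta)^w-(1-\eta)^w\big)\le3\eta w\,2^{-w}.\qquad\square$$

For light bulbs we allow $\xi>0$, and Lemma 3.5 then loses a factor $n^{O(\xi/\log k)}$. This must be small compared with $n^{\eta}$. A threshold function with a narrow margin achieves this.

**Lemma 3.7.** *Let $0<\theta\le1/100$, and let $w$ be a power of two with $4\ln(8k)\le\theta^2w\le8\ln(8k)$. The light bulb problem with $\eta=1/w$ has a gadget with*
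$$\frac{(8k)^{-32}}{w+1}\le\mu\le(8k)^{-2},\qquad \varepsilon=O(\theta\log(1/\theta)),\qquad \xi=O(\theta^3).$$

*Proof.* Write $|x|$ for Hamming weight. Set $\tau=\lceil(1+\theta)w/2\rceil$ and $s=\lceil2\log(1/\theta)\rceil$. Let $f(y)=1$ exactly when $|y|\ge\tau$. Let $g(x)=\star$ if $\big||x|-\tau\big|\le s$, and $g(x)=f(x)$ otherwise.

Put $P_i=2^{-w}\binom wi$. Hoeffding's inequality gives $\mu\le e^{-\theta^2w/2}\le(8k)^{-2}$. Since $\tau/w\le(1+2\theta)/2$, the entropy bound for binomial coefficients gives
$$\mu\ge P_\tau\ge \frac{e^{-4\theta^2w}}{w+1}\ge\frac{(8k)^{-32}}{w+1}.$$

For $i\le\tau+1/\theta$ we have $i+1\le(1+2\theta)w/2$, and hence
$$\frac{P_{i+1}}{P_i}=\frac{w-i}{i+1}\ge\frac{1-2\theta}{1+2\theta}\ge e^{-5\theta}.$$
Summing $P_i$ over $\tau\le i\le\tau+1/\theta$ shows that $\mu\ge e^{-5}P_\tau/\theta$. Also $P_i\le P_\tau$ for $i\ge\tau$. Therefore
$$P_i\le e^5\theta\mu\,e^{5\theta|i-\tau|}\quad\text{for all }i.\tag{2}$$
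As $s\theta\le1$, this gives $\Pr[g=\star]=O(s\theta\mu)$.

Let $\Phi\sim\mathrm{Bin}(w,1/w)$ be the number of flipped bits, which is independent of $x$. The event $g(x)=1-f(y)$ requires $s<\big||x|-\tau\big|\le\Phi$. Given $\Phi>s$, by (2) its probability is at most $(2\Phi+1)e^{5\theta\Phi}e^5\theta\mu\le4^\Phi e^5\theta\mu$. Finally,
$$\mathbb E\big[4^\Phi\mathbf 1_{\Phi>s}\big]\le2^{-s}\,\mathbb E\big[8^\Phi\big]\le e^7\theta^2.$$
So $\xi=e^{12}\theta^3$ suffices. □

*Proof of Theorem 1.1.* For partial match, apply Lemma 3.6 with $\eta=1/(3K^2Cw)=\Theta(1/(C\log k))$.

For light bulbs, apply Lemma 3.7 with $\theta=c_1/(C\log C)$. Then $\eta=\Theta(\theta^2/\log k)$ and $4\xi r=O(K\theta)\,\eta\ln n$. A sufficiently small constant $c_1$ ensures that $\varepsilon,\xi\le1/(K^2C)$ and $e^{4\xi r}\le n^{c_0\eta/2}$.

In both cases $w$ and $1/\mu$ are at most $(Ck)^{O(1)}$. So $d\le(Ck)^{O(1)}\log n$ and $\Lambda\le(Ck\log n)^{O(1)}$. If $\Lambda>n^{1/4}$, the theorem is trivial for large enough $B$. Otherwise, Lemma 3.5 and the relevant conjecture give
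$$(T+ndw\log n)\,n^{c_0\eta/2}=\Omega(m^{1+c_0\eta})=\Omega(n^{1+c_0\eta}/\Lambda^2).$$
Writing the output takes time $T=\Omega(n)$. Hence $T=\Omega\big(n^{1+c_0\eta/2}/(\Lambda^2dw\log n)\big)$, as required. □

## 4 A Matching Algorithm for $k$-Anonymity

We first compute a coarse clustering, whose radii may be too large by a small power of $k$. We then collect most records into small cheap *pieces*, so that the coarse radius is paid once per piece.

We may assume $C=O(\log n)$, since the claimed time is already $\widetilde O(nd)$ at $C=\log n$. We may also assume $d\le2^n$, since otherwise the algorithm of [AFK+05] runs in time $\widetilde O(d)$.

Fix an optimal partition with group sizes in $[k,2k-1]$. Let $\mathrm{opt}(p)$ be the cost of the group containing $p$, so that $\mathrm{OPT}=\sum_p\mathrm{opt}(p)$. Set
$$b=\max\{3,\lfloor k^{1/4}\rfloor\},\quad t=b^2,\quad \alpha=Cb,\quad D=\lfloor\log_bn\rfloor,\quad L=n^{8/\alpha}\Big(\frac C{C-1}\Big)^D.$$
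Then $L=n^{O(1/(C\log k))}$ and $L\le n^{1.97}$. The *scales* are $u=0,1,2,4,\dots,2^{\lceil\log d\rceil}$.

### 4.1 Column Reduction and Coarse Clustering

Preserving pairwise distances is not enough here, because we need the costs of whole groups.

**Lemma 4.1.** *For a scale $u\ge1$, we can compute in time $\widetilde O(nd)$ a number $v$ and a binary table $T_u$ on the same records, with $d'=\widetilde O(\min\{d,k^2\})$ columns. With probability $1-n^{-3}$, its cost function $\mathrm{cost}_u$ satisfies the following for all $|G|\le2k$ and $1\le y\le2Ck$:*

1. *If $\mathrm{cost}(G)\le u$, then $\mathrm{cost}_u(G)\le v$.*
2. *If $\mathrm{cost}_u(G)\le yv$, then $\mathrm{cost}(G)\le32yu$.*

*Proof.* Let $u_1=\min\{u,\Theta(k\log n)\}$, and keep each column with probability $u_1/u$. Write $\mathrm{cost}'$ for the cost on the kept columns. Chernoff bounds and a union bound over at most $n^{2k}$ sets give two guarantees, both trivial when $u_1=u$:

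- If $\mathrm{cost}(G)\le u$, then $\mathrm{cost}'(G)\le2u_1$.
- If $\mathrm{cost}(G)\ge u$, then $\mathrm{cost}'(G)\ge\frac{u_1}{2u}\mathrm{cost}(G)$.

Let $X=34Cku_1$. Draw $h=\Theta(\log(nd))$ random maps from the kept columns to $[16X]$. For a set $J$ of at most $X$ columns, the $h$ images have total size below $h|J|/2$ with probability at most $2^{h|J|}16^{-h|J|/2}=2^{-h|J|}$. A union bound excludes this for every such $J$.

Make each nonempty class of each map into one attribute, whose value is the tuple of its entries. Rename the values to $[n]$ by sorting. Encode them with a random binary code of length $h'=\Theta(\log n)$, which has distance at least $h'/4$ with high probability. The resulting table has at most $hh'\min\{d,16X\}$ columns, and
$$\tfrac18hh'\min\{\mathrm{cost}'(G),X\}\le\mathrm{cost}_u(G)\le hh'\,\mathrm{cost}'(G).$$
Take $v=2u_1hh'$, which gives item 1. In item 2 we have $16yu_1<X$, so $\mathrm{cost}'(G)\le16yu_1$. Hence $\mathrm{cost}(G)\le32yu$. □

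A *hash at scale $u$* selects each column of $T_u$ with probability $\lambda=1-n^{-8/(\alpha v)}$. Its *buckets* are the classes of records that agree on the selected columns.

Two records at $T_u$-distance above $\alpha v$ collide with probability at most $n^{-8}$. We draw $O(n^3)$ hashes in total. So with high probability every bucket has $T_u$-diameter at most $\alpha v$, and thus true diameter at most $32\alpha u$.

A set $G$ with $\mathrm{cost}_u(G)\le v$ stays in one bucket with probability at least $(1-\lambda)^v=n^{-8/\alpha}$. Since $T_u$ is binary, $G$ meets at most $(1+\lambda)^v\le n^{8/\alpha}$ buckets in expectation.

**Lemma 4.2.** *In time $\widetilde O(nd+n^{1+8/\alpha}d')$ we can, with high probability, partition the records into homes and give each record a level $\ell(p)\le2\,\mathrm{opt}(p)$, with the following properties. Each home has a core of $k$ records of equal level and a center $z$ in the core. Every record $p$ of the home satisfies $\mathrm{dist}(p,z)\le64\alpha\ell(p)$.*

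*Proof.* At scale $0$, the buckets are the classes of identical records. At every other scale, draw $O(n^{8/\alpha}\log n)$ hashes. Keep only buckets with at least $k$ records, and let $\ell(p)$ be the first scale at which $p$ lies in one. With high probability, each optimal group lies inside a bucket at the first scale that is at least its cost. Hence $\ell(p)\le2\,\mathrm{opt}(p)$.

Process the buckets in order of scale. Consider a bucket $S$ at scale $u$.

- If $S$ contains a record $q$ that has level below $u$ or belongs to a core, add the unassigned records of $S$ to the home of $q$.
- Otherwise, make any $k$ records of $S$ the core of a new home, moving them if they were already assigned. Choose any of them as the center, and add the unassigned records of $S$.

Core records are never moved again. In the first case, $q$ is within $32\alpha u$ of its center, by induction if its level is below $u$ and by the diameter bound otherwise. The records placed by $S$ have level $u$, and $S$ has diameter at most $32\alpha u$. This gives the distance bound in both cases. □

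If $k<81$, split each home into groups of size in $[k,2k-1]$. By (1), the value is $O(\alpha k)\mathrm{OPT}=O(Ck)\mathrm{OPT}$. The remaining steps are for $k\ge81$, where $b^4\le k$.

### 4.2 Removing Cheap Pieces

Records with few rare entries can be grouped cheaply. Records with many rare entries can be hashed by one of them, which shrinks a bucket by a factor $b$ and seldom separates a cheap group. This is where the factor $\log k$ is gained.

A *pass* at scale $u$ on a set $A$ of records draws one hash. It then runs the following procedure on each bucket $S$ of $A$, working in $T_u$.

1. Stop if $|S|<t$. Call an entry, meaning a column together with a bit, *rare* if at most $|S|/b$ records of $S$ have it. Call a record *light* if it has at most $Cv$ rare entries.
2. Remove light records in *pieces* of $t$, until fewer than $t$ light records remain.
3. Order the columns at random. Send each remaining record to the child indexed by its first rare entry, and recurse on the children. Records with no rare entry go no further.

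Each child has at most $|S|/b$ records, so every node at depth $D$ has fewer than $t$. A pass takes time $\widetilde O(nd')$.

**Lemma 4.3.** *If the buckets have $T_u$-diameter at most $\alpha v$, then every piece has $\mathrm{cost}_u$ at most $2Ctv$.*

*Proof.* At a node $S$, let $H$ be the set of columns in which neither bit is rare. Fix any record of $S$. In each column of $H$, more than $|S|/b$ records differ from it. The diameter bound therefore gives $|H|\le b\alpha v=Ctv$. Every other nonconstant column of a piece holds a rare entry of one of its $t$ light records. There are at most $Ctv$ such columns. □

**Lemma 4.4.** *Fix $G\subseteq A$ with $\mathrm{cost}_u(G)\le v$. The number of records of $G$ that a pass leaves outside pieces is at most $tL$ in expectation. It is below $t$ with probability at least $1/L$.*

*Proof.* At a node $S$, let $G'$ be the part of $G\cap S$ that remains after step 2. If $|S|<t$ or $|G'|<t$, call the node *final* and stop following it.

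Otherwise some record of $G'$ is not light. More than $(C-1)v$ of its rare entries lie in columns that are constant on $G$, and all of $G'$ shares these entries. Let $Z$ be the number of nonconstant columns of $G$ that precede the first shared rare entry. Then
$$\mathbb E[Z]\le\frac1{C-1},\qquad \Pr[Z=0]\ge1-\frac1C.$$
Every record of $G'$ goes to a child. Since $b\ge3$, a column has at most one rare bit, so $G'$ meets at most $Z+1$ children.

Multiply these bounds over the initial hash and at most $D$ levels. The expected number of final nodes is at most $L$, and with probability at least $1/L$ there is at most one. Each final node accounts for fewer than $t$ leftover records. □

Let $R=1$ if $L\le b$, and $R=\lceil L\ln(2k)\rceil$ otherwise. Suppose $G$ is as in Lemma 4.4 and $|G|\le2k$, and run $R$ successive passes. The expected number of records of $G$ left is at most $tb$ in the first case and $t+1$ in the second. In both cases,
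$$\mathbb E[\text{number of records of }G\text{ left}]\le b^3\le k/b.\tag{3}$$

### 4.3 Assembling the Groups

**Algorithm 1: $k$-Anonymity via Rare Entries**

1. Compute the tables $T_u$, the homes and the levels.
2. For each scale $u\ge1$ in increasing order, run $R$ passes on the records $p$ that are not yet in a piece and have $b\ell(p)\ge u$.
3. Call each piece, and each remaining single record, a *unit*. Send every unit to the home of its member of lowest level.
4. In each home, greedily combine the units into sets of size in $[k,2k-1]$. If a smaller set is left over, unite it with the home's *filler*, defined below.
5. Convert the resulting cover into a partition.

Define the *price* $\varphi(p)$ to be $u$ if $p$ enters a piece at scale $u$, and $b\ell(p)$ otherwise. To build the filler of a home with core $Q$, list the units meeting $Q$ in order of increasing price. Take the longest prefix with at most $k$ records. Then add fewer than $t$ records of $Q$ to reach exactly $k$.

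*Proof of Theorem 1.2.* Condition on the success of Lemmas 4.1 and 4.2.

**Prices.** Every record has $\varphi(p)\le b\ell(p)\le2b\,\mathrm{opt}(p)$, so optimal groups of cost zero contribute nothing. Consider an optimal group $G$ of positive cost, and let $u\le2\,\mathrm{cost}(G)$ be the first scale that is at least $\mathrm{cost}(G)$.

A record of $G$ that does not take part at scale $u$, or that enters a piece there, has price at most $u$. By (3), at most $k/b$ other records remain in expectation, each of price at most $2b\,\mathrm{cost}(G)$. Summing over $G$ gives $\mathbb E\sum_p\varphi(p)\le4\,\mathrm{OPT}$.

So with probability at least $2/3$, we have $\sum_p\varphi(p)\le16\,\mathrm{OPT}$ and all buckets obey the diameter bound. Assume both.

**Units.** By Lemmas 4.1 and 4.3, a piece $U$ formed at scale $u$ has cost at most $64Ctu=64C\sum_{p\in U}\varphi(p)$. Its member of lowest level is within $64\alpha\min_{p\in U}\ell(p)\le64C\sum_{p\in U}\ell(p)$ of that member's center $z$. A single record $p$ is within $64C\varphi(p)$ of its center. Thus every unit satisfies
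$$\mathrm{cost}(U\cup\{z\})\le64C\sum_{p\in U}\big(\varphi(p)+\ell(p)\big).$$

**Fillers.** Let the core $Q$ have level $\ell$ and center $z$. The chosen prefix consists of the cheapest records of a superset of $Q$, and has at most $k$ of them. Its total price is therefore at most that of $Q$.

The prefix contains at most $k/t$ pieces. Each of these, and each of the fewer than $t$ added records, connects to $z$ at cost at most $64\alpha\ell$. Single records in the prefix are paid for by their prices. Since $\alpha(k/t+t)\le2Ck$, inequality (1) gives
$$\mathrm{cost}(\text{filler}\cup\{z\})\le64C\sum_{p\in Q}\varphi(p)+128C\sum_{p\in Q}\ell(p).$$

The units are disjoint, and so are the cores. By (1), step 4 produces a cover by $O(n/k)$ sets whose costs sum to $O(C)\sum_p(\varphi(p)+\ell(p))=O(C)\,\mathrm{OPT}$.

**From cover to partition.** We follow [MW04]. While two sets share a record, delete it from one that has more than $k$ records. If both have exactly $k$ records, merge them instead. Sizes stay in $[k,2k-1]$, and by (1) the sum of costs does not increase. There are $O(n)$ deletions and $O(n/k)$ merges, which take time $\widetilde O(n)$.

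The final value is $O(Ck)\,\mathrm{OPT}$. Keeping the best of $O(\log n)$ runs gives this with high probability.

**Running time.** The total time is $\widetilde O\big(nd+(n^{8/\alpha}+R)\,nd'\big)$.

If $L\le b$, then $e^{D/C}\le b$, so $\ln n\le(D+1)\ln b\le2C\ln^2b$. Hence $n^{8/\alpha}\le e^{16(\ln^2b)/b}=O(1)$. As $R=1$, the time is $\widetilde O(nd)$.

If $L>b$, then $k\le(b+1)^4\le L^8$. The time is
$$\widetilde O(nd+Lnk^2)=\widetilde O\big(nd+(n/k)L^{25}\big).$$
Since $L=n^{O(1/(C\log k))}$ and $n^{1/\log k}=2(n/k)^{1/\log k}$, this is the claimed bound. □

*Proof of Corollary 1.3.* In Theorem 1.2, take $C$ to be a sufficiently large constant multiple of $1+\frac{\log n}{\log k\cdot\log(k\log n)}$. The second term of the running time is then at most $(n/k)\cdot k\log n$. This gives both upper bounds.

Conversely, suppose a $Ck$-approximation with $2\le C\le\log n$ runs in $\widetilde O(nd)$ time. Theorem 1.1 forces $\rho\log n=O(\log(k\log n))$. For constant $C$ and the light bulb exponent, this gives $\log k=\Omega(\sqrt{\log n})$. For the partial match exponent, it gives $C=\Omega\big(\frac{\log n}{\log k\cdot\log(k\log n)}\big)$. This quantity tends to infinity in item 2, so ratios below $2k$ are excluded as well. □

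*Proof of Corollary 1.4.* For fixed $k$ and $C$, the tables in Theorem 1.1 have $d=O(\log n)$. Simulating the machines one after another takes time $n^{1+\gamma+O(\delta)+o(1)}$. Hence $\gamma+O(\delta)\ge c/(C\log k)$ for every $\delta>0$. □
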